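\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}

\title{Sum-of-Squares Variational Inference in Sparse Ising Models:\\ Convergence up to the Spectral Threshold\\ and for Attractive Couplings}
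\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex upper bounds on the log-partition function of Ising models with $n$ variables. We study a single relaxation, which combines sum-of-squares constraints of level $r$ with the chain rule for entropy in a random order. When the rows of the coupling matrix have bounded $\ell_1$-norm, we show that a level independent of $n$ gives an error at most $\eps n$, for all external fields, in two regimes: (a) all but a bounded number of eigenvalues lie in an interval of fixed length less than one, and (b) the couplings are non-negative, at any fixed temperature. In the first regime, with bounded degrees and no outlying eigenvalues, the error per variable decays as a power of $r$. The threshold is sharp: for any length greater than one, the error can be linear in $n$ at a level linear in $n$. In both regimes, the same relaxation recovers the entropy up to $\eps n$ from first and second moments alone.
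\end{abstract}

\section{Introduction}

Convex relaxations are one of the main approaches to inference in graphical models~\cite{wj}. Unlike sampling methods, they return a bound that is valid for every input. The standard test case is the Ising model on $\X=\{-1,1\}^n$, with potential and log-partition function
\begin{equation}
\label{eq:c}
h(x)=\frac12x^\top Jx+b^\top x,\qquad c(h)=\log\sum_{x\in\X}e^{h(x)}=\max_{p}\ \E_p[h]+H(p).
\end{equation}
Here $J$ is symmetric, $p$ ranges over probability distributions, and $H$ is the Shannon entropy. The diagonal of $J$ only adds a constant to $h$, and we allow it to be arbitrary. We write $\|J\|$ for the operator norm and $\|J\|_\infty=\max_i\sum_j|J_{ij}|$. The \emph{degree} of $J$ is the largest number of non-zero off-diagonal entries in a row.

Bach~\cite{bach} proposed to use sum-of-squares (SOS) relaxations for two dual tasks.
\begin{itemize}
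\item[(1)] \textbf{Estimating entropies from moments:} bound $H(p)$ from above, or equivalently the Kullback--Leibler divergence to the uniform distribution from below, given a moment matrix of $p$.
\item[(2)] \textbf{Variational inference:} bound $c(h)$ from above by a tractable convex function of $h$, whose subgradients approximate the moments of the model.
\end{itemize}
Convergence guarantees and the use of graphical structure are left open in~\cite{bach} and in its sequel on the hypercube~\cite{beyler}. In high dimension, the question is whether a relaxation of polynomial size can have an arbitrarily small error per variable, and whether it can do so in the regimes where Markov chains succeed.

\paragraph{Contributions.} We answer this question for a hierarchy $c_r(h)\geqslant c(h)$ of convex programs of size $n^{O(r)}$, defined in \mysec{relax}. Its constraints and its entropy term depend neither on $h$ nor on the graph. All our guarantees are uniform in $n$ and in $b$, and assume that $\|J\|_\infty$ is bounded.
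\begin{itemize}
\item In \mysec{spectral}, we show that $(c_r(h)-c(h))/n\to0$ as $r\to\infty$ when $\lambda_{\max}(J)-\lambda_{\min}(J)\leqslant1-\gamma$ for a fixed $\gamma>0$. The rate is polynomial for bounded degrees. Outlying eigenvalues are allowed at a cost that we quantify. This covers models on expanders far beyond the tree uniqueness threshold, where relaxations based only on marginals over balls fail.
\item In \mysec{attractive}, we show convergence for attractive models, with fields of arbitrary signs and no high-temperature assumption.
\item In \mysec{lower}, we show that the constant $1$ in the spectral condition cannot be increased, even for bounded degrees and levels proportional to $n$.
\end{itemize}

\paragraph{Related work.} The ingredients of the relaxation are classical, and our contribution is its analysis. Entropy bounds from the chain rule were used for inference in~\cite{gj,ph}, and their average over a random order is the percolative entropy of~\cite{ap}. The closest guarantees for convex hierarchies are those of~\cite{risteski,jkr}. They give a vanishing error per variable when $\|J\|_F^2=o(n)$, that is, when the mean-field approximation is itself accurate. This excludes a sparse graph with couplings of constant size.

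The spectral condition comes from the analysis of Glauber dynamics~\cite{bb,ekz}, with outlying eigenvalues treated in~\cite{klr}. The free energy under a spectral condition is also the subject of the recent work~\cite{mr}. Hardness beyond the threshold was studied in~\cite{kunisky,gkk}. For attractive models with arbitrary fields, multiplicative approximation of the partition function is as hard as approximately counting independent sets in bipartite graphs~\cite{goldberg}, and a scheme running in time $\exp(\widetilde O(n^{1/3}))$ was recently obtained in~\cite{ly}. Variational bounds for this class include the Bethe lower bound~\cite{ruozzi} and upper bounds from submodular minimization~\cite{shpakova}. We do not claim faster algorithms than these specialized methods. What is new, to our knowledge, is that one convex relaxation, valid for all models, is asymptotically exact in both regimes.

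\section{Review of sum-of-squares relaxations}
\label{sec:review}

A \emph{pseudo-expectation of level $r\geqslant1$} is a linear form $\pE$ on the polynomials of degree at most $2r$ on $\X$, such that $\pE[1]=1$ and $\pE[u^2]\geqslant0$ whenever $\deg u\leqslant r$~\cite{lasserre,parrilo}. It is described by a positive semi-definite moment matrix $\pE[\varphi(x)\varphi(x)^\top]$, where $\varphi$ lists the monomials of degree at most $r$. We use the following standard facts.
\begin{itemize}
\item We have $|\pE[x_ix_j]|\leqslant1$, and $|\pE[x^\top Qx]|\leqslant n\|Q\|$ for all symmetric $Q$.
\item For $|B|\leqslant r$, the numbers $p_B(\sigma)=\pE[1_{x_B=\sigma}]$ form a probability distribution, since an indicator is its own square. These marginals agree on intersections. For $r\geqslant n$, $\pE$ is a true expectation.
\item If $|S|<r$ and $p_S(\sigma)>0$, then $u\mapsto\pE[1_{x_S=\sigma}u]/p_S(\sigma)$ is a pseudo-expectation of level $r-|S|$.
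\end{itemize}

\paragraph{One divergence is not enough.} The bounds of~\cite{bach} on the Kullback--Leibler divergence $D(p\|q)$ hold for all pairs with the given moment matrices. Take $q$ uniform and $d$ monomials as features, and let $\mathcal S$ be the set of their pairwise products, of size $N\leqslant d^2$. For any $x_0\in\X$,
$$
q'(x)=\frac1N1_{x=x_0}+2^{-n}\Big(1-\frac1N\sum_{\chi\in\mathcal S}\chi(x_0)\chi(x)\Big)
$$
is a distribution with the same moment matrix as $q$, and $D(\delta_{x_0}\|q')\leqslant2\log d$. The resulting upper bounds on $c(h)$ are therefore within $2\log d$ of the trivial bound $n\log2+\max h$. A similar obstruction appears in~\cite{hb}. We avoid it by summing $n$ divergences, each at most $\log2$.

\section{Relaxed entropy and log-partition function}
\label{sec:relax}

Let $\pi_1,\dots,\pi_n$ be independent and uniform on $[0,1]$, and write $j\prec i$ if $\pi_j<\pi_i$. Given $\pE$ of level $r$ and a set $B\ni i$ with $|B|\leqslant r$, we take $X_B\sim p_B$ and define
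$$
H_{i,B}(\pE)=\E_\pi\,H\big(X_i\,\big|\,X_j,\ j\in B,\ j\prec i\big).
$$
This quantity is in $[0,\log2]$ and is non-increasing in $B$. The relaxation is
\begin{equation}
\label{eq:cr}
\widehat H_r(\pE)=\sum_{i=1}^n\ \min_{B\ni i,\ |B|\leqslant r}H_{i,B}(\pE),\qquad
c_r(h)=\max_{\pE\text{ of level }r}\ \pE[h]+\widehat H_r(\pE).
\end{equation}

\paragraph{Link with divergences from moments.} With $q_i$ uniform on $\{-1,1\}$, we have $\log2-H(X_i|X_S)=D(p_{S\cup\{i\}}\|p_S\otimes q_i)$. Both arguments are linear in $\pE$. For the features given by all monomials on $S\cup\{i\}$, the optimal, SOS and quantum relaxations of~\cite{bach} all equal this divergence.

\paragraph{Properties.} By joint convexity of $D$, the function $\widehat H_r$ is concave, so \eq{cr} is a convex program of size $n^{O(r)}$. The chain rule gives $\widehat H_r(\E_p)\geqslant H(p)$, and hence $c_r(h)\geqslant c(h)$ for all $h$. The function $c_r$ is convex in $h$, non-increasing in $r$, and equal to $c$ for $r\geqslant n$.

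\paragraph{Estimating entropies.} Any bound $c_r(h)\leqslant c(h)+\eps n$ also solves task (1) for $p\propto e^h$. Indeed, if $\pE$ has the same first and second moments as $p$, then $\widehat H_r(\pE)\leqslant c_r(h)-\E_p[h]\leqslant H(p)+\eps n$. The maximum of $\widehat H_r$ under these moment constraints thus lies in $[H(p),H(p)+\eps n]$, and is computed without knowing $h$.

\paragraph{Two reductions.} The following lemmas, proved in Appendix~\ref{app:red}, reduce the analysis to bounded fields and bounded degrees. They do not modify the relaxation.

\begin{lemma}
\label{lem:clip}
Let $\|J\|_\infty\leqslant L$, $\eps\in(0,1)$ and $M=L+\log(1/\eps)$. Let $b'$ be the projection of $b$ on $[-M,M]^n$, and $h'$ the corresponding potential. Then $\pE[h]-c(h)\leqslant\pE[h']-c(h')+\eps n$ for all $\pE$.
\end{lemma}

\begin{lemma}
\label{lem:sparse}
For all $L,\eps>0$ there is $\Delta$ with the following property. If $\|J\|_\infty\leqslant L$, there is a symmetric $J'$ of degree at most $\Delta$ such that:
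(a) $|\pE[x^\top(J-J')x]|\leqslant2\eps n$ for all $\pE$;
(b) the spectrum of $J'$ lies in $[\lambda_{\min}(J)-\eps,\lambda_{\max}(J)+\eps]$;
(c) $J'_{ij}$ is a non-negative multiple of $J_{ij}$ for $i\neq j$, and $\sum_{j\neq i}|J'_{ij}|\leqslant2L$.
\end{lemma}

Point masses are pseudo-expectations, so replacing $J$ by $J'$ changes each of $\pE[h]$ and $c(h)$ by at most $\eps n$.

\section{Convergence under a spectral condition}
\label{sec:spectral}

\begin{theorem}
\label{th:spectral}
Let $\gamma\in(0,1)$. The following hold for all $n$ and all $b\in\rb^n$.
\begin{itemize}
\item[(a)] For every $\Delta$ there are $C,\kappa>0$, depending only on $(\Delta,\gamma)$, such that if $J$ has degree at most $\Delta$ and $\lambda_{\max}(J)-\lambda_{\min}(J)\leqslant1-\gamma$, then for all $r\geqslant1$,
$$0\leqslant c_r(h)-c(h)\leqslant C\,n\,r^{-\kappa}.$$
\item[(b)] For all $L,\eps>0$ there is $r_0=r_0(L,\gamma,\eps)$ with the following property. If $\|J\|_\infty\leqslant L$, $a\in\rb$, and at most $k$ eigenvalues of $J$ exceed $a+1-\gamma$, then for all $r\geqslant(k+1)r_0$,
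$$0\leqslant c_r(h)-c(h)\leqslant\eps n+\frac1{2\gamma}\sum_{i=1}^n\big(a-\lambda_i(J)\big)_+.$$
\end{itemize}
\end{theorem}

\paragraph{Random regular graphs.} Let $J$ be $-\beta$ times the adjacency matrix of a random $\Delta$-regular graph, with $\beta>0$. With high probability, all eigenvalues but the smallest are at most $2\beta\sqrt{\Delta-1}+o(1)$ in absolute value~\cite{friedman}. A constant level thus certifies $c(h)$ up to $\eps n$ for every fixed $\beta<1/(4\sqrt{\Delta-1})$, whereas uniqueness on the tree ends at $\tanh\beta=1/(\Delta-1)$.

Marginals on balls of fixed radius do not suffice here. When the girth is large, the uniform distributions on the two alternating configurations of each ball are consistent, and have energy $\beta\Delta n/2$. For $\beta=1/(5\sqrt\Delta)$ this is $n\sqrt\Delta/10$, while $c(h)\leqslant n\log2+n\lambda_{\max}(J)/2\leqslant n$.

\paragraph{Marginals.} When $\lambda_{\max}(J)-\lambda_{\min}(J)\leqslant1-\gamma$, the Hessian of $c$ in $b$ is at most $I/\gamma$ (see Appendix~\ref{app:out}). Let $\mu$ be the true mean, and $\hat\mu=\pE[x]$ for an optimal $\pE$. If $c_r-c\leqslant\eps n$ for all fields, then $u^\top(\hat\mu-\mu)\leqslant\|u\|^2/(2\gamma)+\eps n$ for all $u$, because $\hat\mu$ is a subgradient of $c_r$. Hence $\|\hat\mu-\mu\|^2\leqslant2\eps n/\gamma$.

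\medskip
The theorem rests on the next proposition, which we prove in the rest of this section.

\begin{proposition}
\label{prop:core}
Let $0\prec A\preccurlyeq(1-\gamma)I$ have degree at most $\Delta$, and let $\eps\in(0,1/2]$. There are $C=C(\Delta,\gamma)$, an integer $r\leqslant\eps^{-C}$, and sets $B_i\ni i$ of size at most $r$, such that for all $b$ and all $\pE$ of level $r$, the potential $h(x)=\frac12x^\top Ax+b^\top x$ satisfies
$$\pE[h]+\sum_{i=1}^nH_{i,B_i}(\pE)\leqslant c(h)+C\eps n.$$
\end{proposition}

Part (a) follows by taking $A=J-(\lambda_{\min}(J)-\gamma/2)I$, with $\gamma/2$ in place of $\gamma$. Small values of $r$ are covered by $c_r(h)-c(h)\leqslant n\log2+n/2$. Part (b) is deduced in Appendix~\ref{app:out}.

\paragraph{Idea of the proof.} A conditional entropy is at most the logarithmic loss of any predictor. If we reveal $x$ in a random order and predict each coordinate under the true model, the total loss is $c(h)-h(x)$ for every $x$. However, these predictors depend on too many coordinates for $\pE$ to be applied. We replace them by predictors obtained from a Langevin diffusion run for a time independent of $n$. The errors in the loss identity can then be written using the linearized diffusion, whose contraction only uses $\|Av\|^2\leqslant(1-\gamma)^2\|v\|^2$. This inequality is a sum of squares, so it remains true under $\pE$.

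\paragraph{Parameters.} We equip $\{1,\dots,n\}$ with the graph of non-zero entries of $A$. After adding the edges of a path and increasing $\Delta$ by two, the graph is connected and $\Delta\geqslant2$. Let $d(i,j)$ be the graph distance and $B_\ell(i)$ the ball of radius $\ell$, so that $|B_\ell(i)|\leqslant\Delta^{\ell+1}$. We set
$$L=\Delta+1\geqslant\|A\|_\infty,\qquad M=L+\log(1/\eps),\qquad\Lambda=M+L+2+\log(1/\eps).$$
By Lemma~\ref{lem:clip}, we may assume $\|b\|_\infty\leqslant M$. A time $\tau\geqslant\Lambda$ and an integer radius $R$ will be chosen at the end, and we take $B_i=B_R(i)$ and $r=\Delta^{2R+3}$. The letters $C,\kappa$ denote positive constants that depend only on $(\Delta,\gamma)$ and may change between lines. We write $\omega$ for any quantity bounded by $e^{C\tau}2^{-R}$. Factors such as $\tau$, $\Lambda$, $e^M$ and $1/\eps$ can be absorbed in $\omega$.

\subsection{Extending a pseudo-expectation}
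\label{sec:extend}

For $f:\X\to\rb$, let $\osc_if$ be the largest change in $f$ when $x_i$ is flipped, and let
$$[f]_j=\sum_{i=1}^n(2\Delta)^{d(i,j)}\osc_if.$$
We call $f$ \emph{localized at $j$} if $\|f\|_\infty+[f]_j\leqslant e^{C\tau}$. A field $v:\X\to\rb^n$ is \emph{localized} if each $v_j$ is localized at $j$. Sums and entrywise products of two localized fields are localized, and so is $Av$. We write $x^B$ for the vector equal to $x$ on $B$ and to $1$ elsewhere.

\begin{lemma}
\label{lem:extend}
There is a linear form $\bE$ on all functions on $\X$, with $\bE[1]=1$ and $\bE[h]=\pE[h]$, such that:
\begin{itemize}
\item[(a)] if $f$ is localized at $j$, then $|\bE[f]-\pE[f(x^{B_j})]|\leqslant\omega$; in particular, $\bE[f]\geqslant-\omega$ if also $f\geqslant0$;
\item[(b)] if $v$ is localized, then $\bE\|Av\|^2\leqslant(1-\gamma)^2\,\bE\|v\|^2+\omega n$.
\end{itemize}
\end{lemma}

\begin{proof}
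Let $N_i=B_{2R+2}(i)\cap\{1,\dots,i\}$, which has size at most $r$, and define
$$\bE[f]=f(1,\dots,1)+\sum_{i=1}^n\pE\big[f(x^{N_i})-f(x^{N_i\setminus\{i\}})\big].$$
If $f$ only depends on a set of diameter at most $2R+2$, the sum telescopes and $\bE[f]=\pE[f]$. This applies to each monomial of $h$. Each term in the sum is a true expectation, so $|\bE[f]|\leqslant\mathcal N(f)$, where $\mathcal N(f)=\|f\|_\infty+\sum_i\osc_if$. This norm satisfies $\mathcal N(ff')\leqslant\mathcal N(f)\mathcal N(f')$.

Let $\hat f(x)=f(x^{B_j})$. We have $\|f-\hat f\|_\infty\leqslant\sum_{i\notin B_j}\osc_if\leqslant(2\Delta)^{-R-1}[f]_j$. Therefore
$$\mathcal N(f-\hat f)\leqslant(2|B_j|+2)(2\Delta)^{-R-1}[f]_j\leqslant2^{1-R}[f]_j,$$
which gives (a). For (b), the matrix $Q=(1-\gamma)^2I-A^2$ is positive semi-definite, vanishes when $d(i,j)>2$, and has $\|Q\|_\infty\leqslant1+L^2$. With $\hat v_j(x)=v_j(x^{B_j})$, we get
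$\bE[v^\top Qv]\geqslant\bE[\hat v^\top Q\hat v]-\omega n=\pE[\hat v^\top Q\hat v]-\omega n\geqslant-\omega n$,
since each $\hat v_j$ has degree at most $r$.
\end{proof}

We may thus apply $\bE$ to any identity, and to any inequality between functions localized at the same site. Being a linear form in finite dimension, $\bE$ commutes with integrals and true expectations.

\subsection{Predictors from a Langevin diffusion}

Let $\phi(u)=\log(2\cosh u)$. The Hubbard--Stratonovich transform gives $c(h)=\log\E\exp\sum_i\phi(b_i+w_i)$, for $w$ Gaussian with mean zero and covariance $A$. The associated density of $w$ is strongly log-concave~\cite{bb}. For a field $y\in\rb^n$ and $s\in[0,1]$, we consider
\begin{equation}
\label{eq:sde}
dw_t=\big(sA\tanh(y+w_t)-w_t\big)dt+(2A)^{1/2}dW_t,
\end{equation}
where $W$ is a standard Brownian motion and $w_0$ is centered Gaussian with covariance $A$. Equivalently,
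\begin{equation}
\label{eq:duhamel}
w_t=\xi_t+s\int_0^te^{-(t-t')}A\tanh(y+w_{t'})\,dt',
\end{equation}
where the stationary Gaussian process $\xi_t$ has covariance $A$ and does not depend on $(y,s)$. We define
$$
g(y)=\E_{s=1}\big[\tanh(y+w_\tau)\big],\qquad V_i(y)=\int_0^1\E_s\big[\phi(y_i+w_{\tau,i})\big]ds,\qquad V=\sum_{i=1}^nV_i.
$$
For $\tau=\infty$, $V(y)$ and $g(y)$ are the log-partition function and the mean of the model with field $y$. They then satisfy $\nabla V=g$ and $\partial_ig_i=1-g_i^2$. The next lemma shows that both identities nearly hold under $\bE$ for finite $\tau$. We write $\circ$ for the entrywise product.

\begin{lemma}
\label{lem:response}
There are functions $\mathcal E_i\geqslant|\partial_ig_i-(1-g_i^2)|$ on $\rb^n$ with the following property. Let $\lambda,\mu\in[0,1]^n$, and view $y=b+\Lambda\,\lambda\circ x$ as a function of $x$. Then $g_i(y)$, $V_i(y)$ and $\mathcal E_i(y)$ are localized at $i$, and
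$$
\bE\sum_{i=1}^n\mathcal E_i(y)\leqslant n(Ce^{-\kappa\tau}+\omega),\qquad
\Big|\bE\big[(\mu\circ x)^\top(\nabla V(y)-g(y))\big]\Big|\leqslant n(Ce^{-\kappa\tau}+\omega).
$$
\end{lemma}

\begin{lemma}
\label{lem:ends}
For all $x\in\X$ and $y\in\rb^n$:
\begin{itemize}
\item[(a)] $1+x_ig_i(y)\geqslant\frac12e^{-2(M+L)}$ if $x_iy_i\geqslant-M$, and $1-x_ig_i(y)\leqslant\eps$ if $x_iy_i\geqslant\Lambda-M$;
\item[(b)] $V_i(b+\Lambda x)\geqslant\Lambda+b_ix_i+\frac12x_i(Ax)_i-2L\eps$;
\item[(c)] $V(b)\leqslant c(h)+3ne^{-\gamma\tau}$.
\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:langevin}.

\subsection{Proof of Proposition~\ref{prop:core}}

We reveal $x_j$ by turning on a field during the time interval $[\pi_j,\pi_j+\eps]$. For $\alpha\in[0,1+\eps]$, let
$$\lambda_j(\alpha)=\min\{1,(\alpha-\pi_j)_+/\eps\},\qquad y(\alpha)=b+\Lambda\,\lambda(\alpha)\circ x.$$
For $u\in[0,\Lambda]$, let $y^{i,u}(\alpha)$ be $y(\alpha)$ with its $i$-th coordinate replaced by $b_i+ux_i$. Define the losses
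$$\ell_i(\alpha,u)=-\log\frac{1+x_ig_i(y^{i,u}(\alpha))}2,\qquad F_i(x)=\E_\pi\int_\eps^1\ell_i(\alpha,0)\,d\alpha.$$

\paragraph{From entropies to losses.} The vector $y^{i,0}(\alpha)$ only involves the $x_j$ with $j\neq i$ and $\pi_j<\alpha$. Evaluated at $x^{B_i}$, the function $\ell_i(\alpha,0)$ is thus the logarithmic loss of a predictor of $x_i$, based on the coordinates of $B_i$ that precede $i$ when $\pi_i=\alpha$. By Lemmas~\ref{lem:response} and~\ref{lem:ends}(a), $F_i$ is localized at $i$. Hence
\begin{equation}
\label{eq:step1}
H_{i,B_i}(\pE)\leqslant\eps\log2+\pE[F_i(x^{B_i})]\leqslant\eps+\bE[F_i]+\omega.
\end{equation}

\paragraph{From losses to a path integral.} We have
$$-\frac{\partial\ell_i}{\partial u}=\frac{\partial_ig_i}{1+x_ig_i}\leqslant G_i,\qquad\text{where }\ G_i(y)=1-x_ig_i(y)+2e^{2(M+L)}\mathcal E_i(y)\geqslant0,$$
and $\ell_i(\alpha,\Lambda)\leqslant\eps$. The change of variable $\alpha=\pi_i+\eps u/\Lambda$ gives
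$$
\E_{\pi_i}\int_0^{1+\eps}\!\Lambda\dot\lambda_i(\alpha)G_i(y(\alpha))\,d\alpha
=\int_0^\Lambda\!\int_0^1G_i\big(y^{i,u}(\pi_i+\eps u/\Lambda)\big)\,d\pi_i\,du
\geqslant\int_0^\Lambda\!\int_\eps^1G_i(y^{i,u}(\alpha))\,d\alpha\,du.
$$
Therefore, for every $x$,
\begin{equation}
\label{eq:step2}
F_i(x)\leqslant\eps+\E_\pi\int_0^{1+\eps}\Lambda\dot\lambda_i(\alpha)\,G_i(y(\alpha))\,d\alpha.
\end{equation}
Both sides are localized at $i$, so we can apply $\bE$ at the cost of $\omega$.

\paragraph{Evaluating the path integral.} Since $\dot y=\Lambda\dot\lambda\circ x$, we have the identity
$$
\sum_{i=1}^n\int_0^{1+\eps}\Lambda\dot\lambda_i\,\big(1-x_ig_i(y)\big)\,d\alpha
=n\Lambda-V(b+\Lambda x)+V(b)+\int_0^{1+\eps}\dot y^\top\big(\nabla V(y)-g(y)\big)\,d\alpha.
$$
Lemma~\ref{lem:ends}(b), applied site by site, gives $\bE[V(b+\Lambda x)]\geqslant n\Lambda+\pE[h]-n(2L\eps+\omega)$. Lemma~\ref{lem:ends}(c) bounds $V(b)$. As $0\leqslant\dot\lambda_i\leqslant1/\eps$, Lemma~\ref{lem:response} bounds the last integral and the terms $\mathcal E_i$ in \eq{step2}. Together with \eq{step1}, we obtain
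$$
\pE[h]+\sum_{i=1}^nH_{i,B_i}(\pE)\leqslant c(h)+n\Big(C\eps+\frac{C\Lambda e^{2M}}{\eps}e^{-\kappa\tau}+\omega\Big).
$$
We choose $\tau$ as a large constant multiple of $\log(1/\eps)$, and then $R$ as a large constant multiple of $\tau$, rounded up. The error is at most $C\eps n$, and $r=\Delta^{2R+3}\leqslant\eps^{-C}$. \qed

\section{Convergence for attractive models}
\label{sec:attractive}

\begin{theorem}
\label{th:attractive}
For all $L,\eps>0$ there is $r=r(L,\eps)$ such that $0\leqslant c_r(h)-c(h)\leqslant\eps n$ for all $n$, all $b\in\rb^n$, and all $J$ with $\|J\|_\infty\leqslant L$ and $J_{ij}\geqslant0$ for $i\neq j$.
\end{theorem}

We round $\pE$ to a true distribution. We first extract from $\pE$ the uniform variables that drive sequential sampling, and show that they are locally almost independent. We then replace them by independent ones, and resolve the remaining randomness with one threshold shared by all sites. A shared threshold is the usual rounding for submodular minimization~\cite{lovasz}. Its combination with sequential sampling is in the spirit of the transport proof of the four functions theorem in~\cite{grst}.

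\begin{proof}
By Lemmas~\ref{lem:sparse} and~\ref{lem:clip}, and after changing $L$ and $\eps$, we may assume that $J$ has degree at most $\Delta$ and $\|b\|_\infty\leqslant M$, where $\Delta\geqslant2$ and $M$ depend only on $(L,\eps)$. Balls refer to the graph of $J$. Fix integers $R,N\geqslant1$, and $\pE$ of level $r=\Delta^{2RN+1}$. Every probability below that involves $X$ is computed from one marginal $p_B$ with $|B|\leqslant r$, and does not depend on the choice of $B$.

\emph{Choice of a scale.} The sum $\sum_iH_{i,B_\ell(i)}$ is non-increasing in $\ell$ and lies in $[0,n]$. So there is $\ell\leqslant2R(N-1)$ such that the numbers $\delta_i=H_{i,B_\ell(i)}-H_{i,B_{\ell+2R}(i)}\geqslant0$ sum to at most $n/N$. Let $\eta_i=(\sum_{j\in B_R(i)}\delta_j)^{1/2}$. By the Cauchy--Schwarz inequality, $\sum_i\eta_i\leqslant n(\Delta^{R+1}/N)^{1/2}$.

\emph{Driving variables.} Let $P_i=\PP(X_i=1\,|\,\pi,\ X_j,\ j\in B_\ell(i),\ j\prec i)$. With independent uniform variables $W_i$ on $[0,1]$, set $U_i=P_iW_i$ if $X_i=1$, and $U_i=P_i+(1-P_i)W_i$ otherwise. Almost surely, $X_i=1$ if and only if $U_i\leqslant P_i$.

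For $\rho\leqslant R$, let $K_i^\rho$ be a regular conditional law of $P_i$ given $\pi$ and the $U_j$ with $j\in B_\rho(i)$, $j\prec i$. Let $Q_i^\rho$ be the law of $(\pi,U_{B_\rho(i)},P_i)$ under which all $\pi_j$ and $U_j$ are independent and uniform, and $P_i$ is then drawn from $K_i^\rho$. We claim that
\begin{equation}
\label{eq:tv}
\text{the actual law of }(\pi,U_{B_\rho(i)},P_i)\text{ is within }\eta_i\text{ of }Q_i^\rho\text{ in total variation.}
\end{equation}
To see this, let $B=B_{\ell+R}(i)$, so that $B_\ell(j)\subset B\subset B_{\ell+2R}(j)$ for $j\in B_\rho(i)$. Let $\mathcal F_j$ be generated by $\pi$ and the $(X_k,W_k)$ with $k\in B$, $k\prec j$. Given $\mathcal F_j$, the divergence of the law of $U_j$ from the uniform law is the divergence between Bernoulli laws with parameters $\PP(X_j=1|\mathcal F_j)$ and $P_j$. Its mean is $H_{j,B_\ell(j)}-H_{j,B}\leqslant\delta_j$.

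Now list the $U_j$, $j\in B_\rho(i)$, in the order $\prec$, and insert $P_i$ just before $U_i$. Everything listed before $U_j$ is $\mathcal F_j$-measurable, and the conditional law of $P_i$ is the same under both laws. By the chain rule and convexity, the divergence between the two laws is at most $\eta_i^2$. Pinsker's inequality gives \eq{tv}.

\emph{Conditional means.} Let $m_i^\rho=\PP(X_i=1|\pi,U_{B_\rho(i)})$. This is a martingale in $\rho$ with values in $[0,1]$. We can thus fix $\rho<R$ such that $\beta_i=\|m_i^{\rho+1}-m_i^\rho\|_{L^2}$ satisfies $\sum_i\beta_i^2\leqslant n/R$, and hence $\sum_i\beta_i\leqslant n/\sqrt R$.

For an edge $\{i,j\}$, condition on $\pi$ and on $U$ over $B_\rho(i)\cup B_\rho(j)$, a set contained in both $B_{\rho+1}(i)$ and $B_{\rho+1}(j)$. The conditional probabilities of $X_i=1$ and $X_j=1$ are within $\beta_i$ and $\beta_j$ of $m_i^\rho$ and $m_j^\rho$ in $L^2$. By Jensen's inequality,
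\begin{equation}
\label{eq:edge}
\E|m_i^\rho-m_j^\rho|\leqslant\PP(X_i\neq X_j)+\beta_i+\beta_j.
\end{equation}
Let $\hat m_i(\pi,U)=K_i^\rho([U_i,1])$, which only involves $U_i$ and earlier variables. It is the conditional mean of $1_{U_i\leqslant P_i}$ under $Q_i^\rho$. Applying \eq{tv} to $(1_{U_i\leqslant P_i}-\hat m_i)\operatorname{sign}(m_i^\rho-\hat m_i)$ gives $\E|m_i^\rho-\hat m_i|\leqslant2\eta_i$.

\emph{Rounding.} Let $U'_1,\dots,U'_n,\Theta$ be uniform on $[0,1]$, independent of each other and of $\pi$. Set $Y_i=1$ if $\hat m_i(\pi,U')>\Theta$, and $Y_i=-1$ otherwise. This defines a true distribution on $\X$. By \eq{tv}, $|\PP(Y_i=1)-\PP(X_i=1)|\leqslant\eta_i$. For an edge, \eq{tv} at radius $\rho+1$ and \eq{edge} give
$$\PP(Y_i\neq Y_j)=\E|\hat m_i(\pi,U')-\hat m_j(\pi,U')|\leqslant\PP(X_i\neq X_j)+\beta_i+\beta_j+3(\eta_i+\eta_j).$$
Up to a constant, $h(x)=b^\top x-2\sum_{i<j}J_{ij}1_{x_i\neq x_j}$. Since $J_{ij}\geqslant0$,
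$$\E[h(Y)]\geqslant\pE[h]-\sum_i\big[(2M+6L)\eta_i+2L\beta_i\big].$$

The variables $\pi$, $\Theta$ and $(U'_j)_{j\prec i}$ determine $(Y_j)_{j\prec i}$. Given these variables, the probability that $Y_i=1$ is the length of $\{u\in[0,1]:K_i^\rho([u,1])>\Theta\}$, which is a $(1-\Theta)$-quantile of $K_i^\rho$. It therefore has the law of $P_i$ under $Q_i^\rho$. With $H_2$ the binary entropy, the chain rule and \eq{tv} give
$$H(Y)\geqslant H(Y|\pi,\Theta)\geqslant\sum_i\E_{Q_i^\rho}[H_2(P_i)]\geqslant\sum_i\big(H_{i,B_\ell(i)}-\eta_i\big)\geqslant\widehat H_r(\pE)-\sum_i\eta_i.$$
By \eq{c},
$$\pE[h]+\widehat H_r(\pE)\leqslant c(h)+n\Big[\frac{2L}{\sqrt R}+(1+2M+6L)\Big(\frac{\Delta^{R+1}}N\Big)^{1/2}\Big].$$
We conclude by taking $R$ large, and then $N$ large.
\end{proof}

\section{Failure beyond the spectral threshold}
\label{sec:lower}

\begin{theorem}
\label{th:lower}
For every $\gamma>0$ there are $\Delta$ and $\kappa>0$ with the following property. For infinitely many $n$, some model of degree at most $\Delta$ with $\lambda_{\max}(J)-\lambda_{\min}(J)\leqslant1+\gamma$ has $c_r(h)\geqslant c(h)+\kappa n$ for all $r\leqslant\kappa n$.
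\end{theorem}

As in the NP-hardness proof of~\cite{gkk}, each variable of a hard instance is encoded by the phase of a slightly supercritical ferromagnet.

\begin{proof}
Consider a random system of equations $\sigma_u\sigma_v\sigma_w=e$, with $e=\pm1$, on $N_0$ variables, and with a number of equations equal to a large constant times $N_0$. With high probability, every assignment violates at least a third of them, while a pseudo-expectation of level $\Omega(N_0)$ satisfies them all~\cite{grigoriev,schoenebeck}. We delete the equations that contain a variable of degree above a large constant. With probability at least $1/2$, this removes at most a sixth of them.

For each remaining equation, we add a variable $z\in\{-1,1\}$ and the penalty $(\sigma_u+\sigma_v+\sigma_w-e-2z)^2$. Its minimum over $z$ is $0$ if the equation holds and $4$ otherwise. Let $\Pi$ be the multilinear polynomial equal to the sum of the penalties on the hypercube, and $N$ its number of variables. It is quadratic, with bounded coefficients and boundedly many terms per variable, and $\Pi\geqslant\kappa_0N$ on $\{-1,1\}^N$ for some $\kappa_0>0$. Substituting for each $z$ its optimal value, a function of three variables, gives a pseudo-expectation of level $\Omega(N)$ with $\pE[\Pi]=0$.

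Let $\beta=1+\gamma/2$. The function $f(m)=\beta m^2/2+H_2((1+m)/2)$ has exactly two maximizers $\pm\mu$ on $[-1,1]$, with $\mu>0$. We replace each variable $v$ by a block of $D$ spins with mean $\bar x_v$, so that $n=ND$, and set
$$h(x)=D\Big[\frac\beta2\sum_v\bar x_v^2-\eta\,\Pi(\bar x/\mu)\Big].$$
Up to a constant, this is an Ising potential of degree $O(D)$. The eigenvalues of its matrix are $0$ or $\beta+O(\eta)$, uniformly in $D$, so the spectral bound holds for small $\eta$.

For $i$ in block $v$, let $x_i$ be the variable $v$ times an independent sign of mean $\mu$. This defines a pseudo-expectation of level $\Omega(N)$ with $\pE[\bar x_v^2]\geqslant\mu^2$ and $\pE[\Pi(\bar x/\mu)]=0$. Conditioning on the block variables shows that $H_{i,B}\geqslant H_2((1+\mu)/2)$. Thus $c_r(h)\geqslant nf(\mu)$ up to that level.

Conversely, $\Pi(m/\mu)\geqslant\kappa_0N-K\sum_v\big||m_v|-\mu\big|$ on $[-1,1]^N$, with $K$ independent of $N$, $\eta$ and $D$. By compactness, for $\eta$ small enough, $f(m)+\eta K\big||m|-\mu\big|\leqslant f(\mu)+\eta\kappa_0/2$ on $[-1,1]$. Summing over the $(D+1)^N$ values of $\bar x$ gives
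$$c(h)\leqslant N\log(D+1)+n\big(f(\mu)-\eta\kappa_0/2\big).$$
A large constant $D$ completes the proof.
\end{proof}

\section{Conclusion}

We have shown that SOS constraints and a random-order chain rule give one convex relaxation that is asymptotically exact in two different regimes, as summarized in Table~\ref{tab:summary}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Assumption on $J$ & Level for error $\eps n$ & Result\\
\hline
Bounded degree, spectral width $\leqslant1-\gamma$ & polynomial in $1/\eps$ & Theorem~\ref{th:spectral}(a)\\
Bounded $\|J\|_\infty$, same width up to $k$ outliers & $O(k+1)$ for fixed $\eps$ & Theorem~\ref{th:spectral}(b)\\
Bounded $\|J\|_\infty$, attractive & $O(1)$ for fixed $\eps$ & Theorem~\ref{th:attractive}\\
Bounded degree, spectral width $\leqslant1+\gamma$ & can be $\Omega(n)$ for small $\eps$ & Theorem~\ref{th:lower}\\
\hline
\end{tabular}
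\caption{Summary of the guarantees. The first three hold for all external fields.}
\label{tab:summary}
\end{table}

The results have clear limits. They concern an error $\eps n$, not a multiplicative approximation of the partition function, and the levels given by the proofs are far too large for practical use. Natural next steps are (a) to remove the bound on $\|J\|_\infty$, which excludes the Sherrington--Kirkpatrick model and would require richer predictors, (b) to obtain a polynomial rate for attractive models, and (c) to extend the argument of \mysec{spectral} to continuous and quantum models.

\appendix

\section{Proofs of Lemma~\ref{lem:clip} and Lemma~\ref{lem:sparse}}
\label{app:red}

\paragraph{Proof of Lemma~\ref{lem:clip}.} We have $\pE[h]\leqslant\pE[h']+\|b-b'\|_1$. Consider the event that $x_i=\operatorname{sign}(b_i)$ whenever $|b_i|>M$. On this event, $h=h'+\|b-b'\|_1$. Under the model $h'$, each such coordinate has the required sign with probability at least $(1+e^{2L-2M})^{-1}\geqslant e^{-\eps}$, given all other coordinates. The event thus has probability at least $e^{-\eps n}$, and $c(h)\geqslant c(h')+\|b-b'\|_1-\eps n$.

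\paragraph{Proof of Lemma~\ref{lem:sparse}.} We use the following theorem of~\cite{bss}. For any $S=\sum_ku_ku_k^\top$ on $\rb^n$ and $\eta\in(0,1)$, there are weights $s_k\geqslant0$, of which $O(n/\eta^2)$ are non-zero, such that $S'=\sum_ks_ku_ku_k^\top$ satisfies $(1-\eta)S\preccurlyeq S'\preccurlyeq(1+\eta)S$.

We apply it to the vectors $|J_{ij}|^{1/2}(e_i+\operatorname{sign}(J_{ij})e_j)$, $i<j$, with $\eta=\min\{1/2,\eps/(2L)\}$. The matrix $S$ agrees with $J$ off the diagonal, and $\|S\|\leqslant2L$. So $J''=J+S'-S$ satisfies $\|J''-J\|\leqslant\eps$, and its off-diagonal absolute row sums are $S'_{ii}\leqslant2L$. For $\Delta$ large enough, at most $\eps n/(4L)$ rows of $J''$ have more than $\Delta$ non-zero off-diagonal entries. Let $J'$ be obtained by deleting the off-diagonal entries of these rows and columns. The deleted entries have total absolute value at most $\eps n$, which gives (a) and (c). The matrix $J'$ is a direct sum of principal submatrices of $J''$, which gives (b).

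\section{Proofs of Lemma~\ref{lem:response} and Lemma~\ref{lem:ends}}
\label{app:langevin}

\subsection{Identities for a fixed field}

Fix $s$ and $y$. Let $\psi(w)=\sum_i\phi(y_i+w_i)$ and $m(w)=\nabla\psi(w)=\tanh(y+w)$. Let $m',m''$ be the entrywise derivatives of $m$; all three vectors have entries in $[-1,1]$. We write $m_t=m(w_t)$, and similarly for $m',m''$. For a vector field $U$ and functions $f,u$ of $w$, define
$$\DD U=\operatorname{div}(AU)+(sAm-w)^\top U,\qquad\LL f=\DD\nabla f,\qquad\Gamma(f,u)=\nabla f^\top A\nabla u.$$
The diffusion in \eq{sde} has generator $\LL$, and we denote its semigroup by $P_t$. It is reversible for $\nu_s\propto\exp(s\psi(w)-\frac12w^\top A^{-1}w)$. The drift and all test functions below have bounded derivatives of every positive order, which justifies differentiating under expectations.

Let $\Phi_{t,t'}=\partial w_t/\partial w_{t'}$ for $t'\leqslant t$. The vector $v_t=\Phi_{t,t'}v$ solves
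\begin{equation}
\label{eq:tangent}
\dot v_t=-v_t+sA(m'_t\circ v_t),
\end{equation}
so $\|\Phi_{t,t'}\|\leqslant e^{-\gamma(t-t')}$. By variation of constants, perturbing the drift in the direction $A\nabla u$ changes $\E f(w_\tau)$ at the rate
\begin{equation}
\label{eq:resp}
\int_0^\tau\E\big[\nabla f(w_\tau)^\top\Phi_{\tau,t}A\nabla u(w_t)\big]dt=\int_0^\tau\E\big[\Gamma(P_{\tau-t}f,u)(w_t)\big]dt,
\end{equation}
where the two integrands are equal for each $t$.

The law of $w_t$ is not $\nu_s$, but it satisfies an integration by parts formula with an explicit error:
\begin{equation}
\label{eq:ibp}
\E[\DD U(w_t)]=\E[U(w_t)^\top\zeta_t],\qquad\text{where }\ \zeta_t=s\,\Phi_{t,0}Am_0.
\end{equation}
Indeed, $w_0$ has density $f_0\propto e^{-s\psi}$ with respect to $\nu_s$, and $w_t$ has density $P_tf_0$. The left-hand side is thus
$$-\int U^\top A\nabla P_tf_0\,d\nu_s=-\E_{\nu_s}\big[U(w_0)^\top A\Phi_{t,0}^\top\nabla f_0(w_t)\big],$$
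where $\E_{\nu_s}$ refers to the stationary process. Since $A(s\Diag(m')A-I)=(sA\Diag(m')-I)A$, reversing the path turns $A\Phi_{t,0}^\top$ into $\Phi_{t,0}A$. By reversibility, we get $-\E_{\nu_s}[U(w_t)^\top\Phi_{t,0}A\nabla f_0(w_0)]$, and $\nabla f_0=-smf_0$ gives \eq{ibp}.

\subsection{Localization and contraction}

Now let $y=b+\Lambda\,\lambda\circ x$, and fix the noise $\xi$. For fields on $\X$, let $[v]=\max_j[v_j]_j$ and $\|v\|_\infty=\max_{j,x}|v_j(x)|$. We have
$$[y]\leqslant2\Lambda,\qquad[Av]\leqslant2\Delta L\,[v],\qquad[u\circ v]\leqslant\|u\|_\infty[v]+[u]\,\|v\|_\infty.$$
An entrywise Lipschitz map multiplies $[v]$ by at most its Lipschitz constant. As $[\xi_t]=0$, \eq{duhamel} and Gronwall's lemma give $[y+w_t]\leqslant2\Lambda e^{2\Delta Lt}$. So $m_t,m'_t,m''_t$ are localized for $t\leqslant\tau$, uniformly in $\xi$. It follows that $g_i(y)$ is localized at $i$. The same holds for $V_i(y)$, since $\phi$ is $1$-Lipschitz and $\E|y_i+w_{\tau,i}|\leqslant M+\Lambda+L+1$.

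By \eq{tangent}, $\Phi_{t,t'}$ multiplies $\|\cdot\|_\infty$ by at most $e^{L(t-t')}$, and
$$[v_t]\leqslant[v]+2\Delta L\int_{t'}^t\big([v_\sigma]+[m'_\sigma]\,\|v_\sigma\|_\infty\big)d\sigma.$$
By Gronwall's lemma, $\Phi_{t,t'}$ maps localized fields to localized fields. Both statements hold for $\Phi_{t,t'}^\top$, by the same argument on the adjoint equation.

Let $v$ be localized with $\|v\|_\infty\leqslant L$, and $v_t=\Phi_{t,t'}v$. With $z=m'_t\circ v_t$, we have at each site
$$2s\,v_{t,j}(Az)_j\leqslant(1-\gamma)v_{t,j}^2+(1-\gamma)^{-1}(Az)_j^2,\qquad z_j^2\leqslant v_{t,j}^2.$$
Both parts of Lemma~\ref{lem:extend} then give $\frac d{dt}\bE\|v_t\|^2\leqslant-2\gamma\,\bE\|v_t\|^2+\omega n$. Hence, for every localized $u$,
\begin{equation}
\label{eq:contract}
\bE\|\Phi_{t,t'}v\|^2\leqslant n\big(L^2e^{-2\gamma(t-t')}+\omega\big),\qquad
\big|\bE[u^\top\Phi_{t,t'}v]\big|\leqslant n\big(L\|u\|_\infty e^{-\gamma(t-t')}+\omega\big).
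\end{equation}
The second bound follows from the first and from $\pm2u_jv_{t,j}\leqslant\|u\|_\infty(\theta+v_{t,j}^2/\theta)$, with $\theta=Le^{-\gamma(t-t')}$. These bounds hold for each realization of the noise, and they apply to $\zeta_t$.

\subsection{Proof of Lemma~\ref{lem:response}}

\paragraph{Diagonal response.} This step is a fluctuation--dissipation estimate out of equilibrium, in the spirit of~\cite{cdk}. Take $s=1$, let $m_i$ be the $i$-th coordinate of the function $m$, and let $u_t=P_{\tau-t}m_i-g_i$. Then $u_t(w_t)$ is a centered martingale and $\|\nabla u_t\|\leqslant e^{-\gamma(\tau-t)}$. The Gaussian Poincar\'e inequality at time $0$ and It\^o's isometry give
\begin{equation}
\label{eq:var}
\E[u_t(w_t)^2]\leqslant e^{-2\gamma\tau}+2\int_0^te^{-2\gamma(\tau-t')}dt'\leqslant\gamma^{-1}e^{-2\gamma(\tau-t)}.
\end{equation}
The derivative of the drift in $y_i$ is $A\nabla m_i$. By \eq{resp},
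$$\partial_ig_i=1-\E[m_i(w_\tau)^2]+\int_0^\tau\E[\Gamma(u_t,m_i)(w_t)]\,dt.$$
By It\^o's formula and \eq{ibp} with $U=u_t\nabla m_i$, where all functions are evaluated at $w_t$,
$$\frac d{dt}\E[u_tm_i]=\E\big[u_t\LL m_i+2\Gamma(u_t,m_i)\big]=\E[\Gamma(u_t,m_i)]+\E[u_t\,m'_i\,\zeta_{t,i}].$$
At $t=\tau$, we have $\E[u_\tau m_i]=\E[m_i(w_\tau)^2]-g_i^2$. Therefore
$$\partial_ig_i-(1-g_i^2)=-\E[u_0(w_0)m_i(w_0)]-\int_0^\tau\E[u_t\,m'_i\,\zeta_{t,i}]\,dt.$$
By \eq{var}, the Cauchy--Schwarz inequality and $\sqrt z\leqslant1+z$, the absolute value of this difference is at most
$$\mathcal E_i(y)=\gamma^{-1/2}e^{-\gamma\tau}\Big(1+\int_0^\tau\big(1+e^{2\gamma t}\,\E[\zeta_{t,i}^2]\big)dt\Big).$$
This function is localized at $i$, and \eq{contract} gives $\bE\sum_i\mathcal E_i\leqslant n(C\tau e^{-\gamma\tau}+\omega)$.

\paragraph{Symmetry of the response.} Let $a=\mu\circ x$ and $u(w)=a^\top m(w)$. The derivative of the drift is $sA\nabla u$ in the direction $a$ of $y$, and $A\nabla\psi$ in $s$. By \eq{resp},
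$$a^\top\nabla_y\E[\psi(w_\tau)]-\partial_s\big(s\,\E[u(w_\tau)]\big)=s\int_0^\tau\Xi_\ell\,d\ell,\qquad
\Xi_\ell=\E\big[\big(\Gamma(P_\ell\psi,u)-\Gamma(\psi,P_\ell u)\big)(w_{\tau-\ell})\big].$$
The integral of the left-hand side over $s\in[0,1]$ is $a^\top(\nabla V-g)$. It remains to bound $\bE[\Xi_\ell]$, which we do in two ways. Write $t=\tau-\ell$.

First, $\Xi_\ell=\E[m_\tau^\top\Phi_{\tau,t}A(a\circ m'_t)-(a\circ m'_\tau)^\top\Phi_{\tau,t}Am_t]$. By \eq{contract},
\begin{equation}
\label{eq:long}
|\bE[\Xi_\ell]|\leqslant n(2Le^{-\gamma\ell}+\omega).
\end{equation}

Second, we use $\nabla\LL f=\LL\nabla f+(s\Diag(m')A-I)\nabla f$. The matrix $sA\Diag(m')A-A$ is symmetric, so for any smooth $f_1,f_2$,
$$\Gamma(\LL f_1,f_2)-\Gamma(f_1,\LL f_2)=\sum_{j,k}A_{jk}\big(\partial_kf_2\,\LL\partial_jf_1-\partial_jf_1\,\LL\partial_kf_2\big)=\DD\big(\nabla^2f_1A\nabla f_2-\nabla^2f_2A\nabla f_1\big).$$
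Let $U_\sigma$ be the last vector field for $f_1=P_\sigma\psi$ and $f_2=P_{\ell-\sigma}u$. Then $\DD U_\sigma$ is the derivative in $\sigma$ of $\Gamma(P_\sigma\psi,P_{\ell-\sigma}u)$, and \eq{ibp} gives
$$\Xi_\ell=\int_0^\ell\E\big[U_\sigma(w_t)^\top\zeta_t\big]d\sigma.$$
To bound $U_\sigma$, we differentiate the flow twice. For $f\in\{\psi,u\}$ and any vector $v$, we have $\nabla P_\sigma f=\E[\Phi_{\sigma,0}^\top\nabla f(w_\sigma)]$ and
$$
(\nabla^2P_\sigma f)\,v=\E\Big[\Phi_{\sigma,0}^\top\nabla^2f(w_\sigma)\Phi_{\sigma,0}v+s\int_0^\sigma\Phi_{\rho,0}^\top\big(m''_\rho\circ(\Phi_{\rho,0}v)\circ(A\Phi_{\sigma,\rho}^\top\nabla f(w_\sigma))\big)d\rho\Big],
$$
where the diffusion starts from the point of evaluation. The gradient of $f$ is $m$ or $a\circ m'$, and its Hessian is $\Diag(m')$ or $\Diag(a\circ m'')$. Hence $\|U_\sigma\|_\infty\leqslant Ce^{C\ell}$. A diffusion restarted from $w_t$ for a time at most $\ell$ solves \eq{duhamel} within $[0,\tau]$, with another realization of $\xi$. The same formulas therefore show that $U_\sigma(w_t)$ is localized. By \eq{contract},
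\begin{equation}
\label{eq:short}
|\bE[\Xi_\ell]|\leqslant n\big(Ce^{C\ell}e^{-\gamma(\tau-\ell)}+\omega\big).
\end{equation}
We use \eq{short} for $\ell\leqslant\gamma\tau/(2C+2\gamma)$, and \eq{long} for larger $\ell$. This gives $\int_0^\tau|\bE[\Xi_\ell]|\,d\ell\leqslant n(Ce^{-\kappa\tau}+\omega)$, uniformly in $s$, as required.

\subsection{Proof of Lemma~\ref{lem:ends}}

By \eq{duhamel}, $|w_{t,i}-\xi_{t,i}|\leqslant L$, and $\xi_{t,i}$ is centered Gaussian with variance at most one.

(a) If $x_iy_i\geqslant-M$, then $x_i(y_i+w_{\tau,i})\geqslant-M-L$ with probability at least $1/2$, and $1-\tanh(M+L)\geqslant e^{-2(M+L)}$. If $x_iy_i\geqslant\Lambda-M$, the bound $1-\tanh z\leqslant2e^{-2z}$ gives $1-x_i\E[m_i(w_t)]\leqslant2e^{2+2(M+L-\Lambda)}\leqslant\eps$, for all $s$ and $t$.

(b) For $y=b+\Lambda x$, the last bound and \eq{duhamel} give $|\E[w_{\tau,i}]-s(Ax)_i|\leqslant L(\eps+e^{-\tau})\leqslant2L\eps$. We then use $\phi(z)\geqslant x_iz$ and integrate over $s$.

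(c) For $y=b$, the derivative of $\log\E[e^{s\psi(w_0)}]$ in $s$ is $\int\psi\,d\nu_s$, so $c(h)=\int_0^1\int\psi\,d\nu_s\,ds$. Let $w'$ be a stationary solution driven by the same Brownian motion as $w$. Then $\|w_\tau-w'_\tau\|\leqslant e^{-\gamma\tau}\|w_0-w'_0\|$. We have $\E\|w_0\|\leqslant\sqrt n$, and $\E\|w'_0\|\leqslant2\sqrt n$ by letting $t\to\infty$ in \eq{duhamel}. The claim follows because $\psi$ is $\sqrt n$-Lipschitz.

\section{Proof of Theorem~\ref{th:spectral}(b)}
\label{app:out}

We may assume $\eps\leqslant\gamma/10$. We may also assume $-L-1\leqslant a\leqslant L$: for smaller $a$ we have $k\geqslant n$ and the relaxation is exact, while a larger $a$ can be replaced by $L$. Let $J_0$ be obtained by projecting the eigenvalues of $J$ on $[a,a+1-\gamma]$. Then $J=J_0+J_+-J_-$ with $J_\pm\succcurlyeq0$, $\|J_+\|_F\leqslant(2L+1)\sqrt k$ and $\tr J_-=\sum_i(a-\lambda_i(J))_+$. We write $h_{J,b}$ and $c(J,b)$ to display the parameters.

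\paragraph{The bulk.} The projection is $1$-Lipschitz and bounded on $[-L,L]$. It is thus within $\eps$ of a polynomial $P$ whose degree and coefficients are bounded in terms of $(L,\eps)$. So $\|P(J)-J_0\|\leqslant\eps$, and $\|P(J)\|_\infty$ is bounded. Lemma~\ref{lem:sparse}, applied to $P(J)$, gives $J'$ of bounded degree such that $A=J'-(a-3\eps)I$ has its spectrum in $[\eps,1-\gamma/2]$. Proposition~\ref{prop:core} then provides $r_1=r_1(L,\gamma,\eps)$ and sets $B_i$ of size at most $r_1$ such that, for all fields $b'$ and all $\pE$ of level $r_1$,
\begin{equation}
\label{eq:bulk}
\pE[h_{J_0,b'}]+\sum_iH_{i,B_i}(\pE)\leqslant c(J_0,b')+4\eps n.
\end{equation}

\paragraph{Small eigenvalues.} Every model with couplings $J_0$ has covariance at most $I/\gamma$. Indeed, let $A_0=J_0-aI$. As in~\cite{bb}, the model with field $b'$ is a mixture of product distributions with means $\tanh(b'+A_0^{1/2}z)$, where $z$ has a $\gamma$-strongly log-concave density. The Poincar\'e inequality for $z$ bounds the variance in a unit direction by $1+(1-\gamma)/\gamma$.

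Given $b'$, Brouwer's theorem provides $u\in[-1,1]^n$ equal to the mean of the model $(J_0,b'-J_-u)$. Using this model as $p$ in \eq{c}, we get
$$c(J_0-J_-,b')\geqslant c(J_0,b'-J_-u)+\frac12u^\top J_-u-\frac{\tr J_-}{2\gamma}.$$
Moreover, $\pE[(x-u)^\top J_-(x-u)]\geqslant0$ gives $\pE[h_{J_0-J_-,b'}]\leqslant\pE[h_{J_0,b'-J_-u}]+\frac12u^\top J_-u$. So \eq{bulk} holds with $J_0-J_-$ in place of $J_0$, and an additional error $\tr J_-/(2\gamma)$.

\paragraph{Large eigenvalues.} Let $\mu=\pE[x]$ and $\Sigma=\pE[xx^\top]-\mu\mu^\top$, and take $b'=b+J_+\mu$. The function $h_{J,b}-h_{J_0-J_-,b'}+\frac12\mu^\top J_+\mu=\frac12(x-\mu)^\top J_+(x-\mu)$ is non-negative, with pseudo-expectation $\frac12\tr(J_+\Sigma)$. Hence, at level $r_1$,
\begin{equation}
\label{eq:withcov}
\pE[h]+\sum_iH_{i,B_i}(\pE)\leqslant c(h)+4\eps n+\frac{\tr J_-}{2\gamma}+\frac12\|J_+\|_F\|\Sigma\|_F.
\end{equation}

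We reduce the last term by conditioning, following~\cite{brs,rt,risteski}. Let $N=\lceil3(2L+1)^2(k+1)/\eps^2\rceil$ and $N'=\lceil N/\eps\rceil$, and let $\pE$ have level $r\geqslant r_1N'/\eps$. We may assume $n>r$.

For distinct uniformly random indices, the mean of $H(X_{i_{s+1}}|X_{i_1},\dots,X_{i_s})$ lies in $[0,\log2]$, and its decrements in $s$ are mean conditional mutual informations. One of them, for some $s<N$, is at most $(\log2)/N$. For two signs, Pinsker's inequality gives $\cov(X_i,X_j)^2\leqslant2I(X_i;X_j)$. So if we condition on $x_S$, for a uniformly random set $S$ of size $s$, the conditional covariance satisfies $\E\|\Sigma\|_F^2\leqslant2n^2/N+n\leqslant3n^2/N$. The last term of \eq{withcov} is then at most $\eps n$ on average.

To compare entropies, let $T$ be a uniformly random set of size $N'$, and $S$ its first $s$ elements for the order $\prec$. The set $T$ meets $B_i$ with probability at most $r_1N'/n\leqslant\eps$. If it does not, then $S$ is independent of the order on $B_i$, and all of $S$ precedes $i$ except with probability $s/(N'+1)\leqslant\eps$. Therefore
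$$\widehat H_r(\pE)\leqslant\E_T\sum_iH_{i,B_i\cup T}(\pE)\leqslant\E_{S,x_S}\sum_iH_{i,B_i}\big(\pE[\,\cdot\,|x_S]\big)+2\eps n.$$
Averaging \eq{withcov} over the conditioned pseudo-expectations gives $c_r(h)\leqslant c(h)+7\eps n+\tr J_-/(2\gamma)$. The required level is at most $k+1$ times a function of $(L,\gamma,\eps)$, and rescaling $\eps$ completes the proof.

\end{document}
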